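# Minimizing Convex Polynomials with About $n^{1/3}$ Newton Systems: A Gaussian Rounding Framework and its Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of an arbitrary convex polynomial of degree at most $p\ge4$ in $n$ variables, in exact real arithmetic and given a bound on the distance to a minimizer. We introduce a framework that fits a Gaussian distribution to each level set, and we give two implementations of it. The first applies accelerated hybrid proximal extragradient steps to a Gaussian average of the polynomial. It is deterministic and uses $p^{O(1)}n^{1/3}\log n$ linear systems per bit of accuracy, or $O(n^{1/5}\log n)$ for quartics, regardless of conditioning. The second is randomized and, for fixed $p$, uses $O(n^{p+0.2})$ arithmetic operations per bit, whereas cutting plane methods use about $n^{p+1}$. We also prove that no exponent below $1/3$ is valid for all degrees, among deterministic methods that read at most $2n^2$ linear functionals of the polynomial per step.

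**Key words:** complexity, convex polynomial, accelerated Newton, hybrid proximal extragradient, Gaussian smoothing, lower bound

## 1 Introduction

Regression in $\ell_p$ or Schatten norms with even exponent, and the subproblems of tensor methods of odd order [22], can be written as

$$f_*:=\min\{f(x):=g(x)+h(x): x\in\mathbb R^n\},\tag{1}$$

where $g$ is a convex polynomial and $h$ is a simple convex function, often zero. If $g$ is quadratic and $h=0$, one linear system solves (1). We ask how many are needed in higher degree.

Monteiro and Svaiter [21] introduced the accelerated hybrid proximal extragradient (A-HPE) framework. With it they obtained the rate $O(1/k^{7/2})$ for convex functions with Lipschitz Hessian, using only quadratic subproblems. This rate is optimal among methods that evaluate derivatives at points [4]. Polynomial structure offers such methods little help: deterministic ones need $\Omega(n)$ steps to reach accuracy $n^{-4}$ even on convex quartics (see [4, 22] and Proposition 6.2).

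Slot, Steurer and Wiedmer [25] bounded the norm of a minimizer of a convex polynomial, and deduced polynomial-time approximability from the ellipsoid method. The best cutting plane methods use about $n$ gradients per bit of accuracy [16]. We know of no better bound that covers all convex polynomials and is free of condition numbers. Nesterov's method for quartics [23] converges linearly, at a rate that depends on the conditioning of the fourth derivative. Semidefinite programming handles sos-convex polynomials [2, 27], which form a proper subclass [3].

Much more is known for sums of powers of $m$ given linear forms. Bullins [9] obtained $\tilde O(m^{1/5})$ linear systems for quartics whose leading part has this form. For $\ell_p$-regression, the bound $\tilde O(m^{(p-2)/(3p-2)})$ of [1] was improved in [14] to $\tilde O(n^{(p-2)/(3p-2)})$. The last result reweights the linear forms, and a general convex polynomial has no such forms to reweight.

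We show that convexity and bounded degree are enough. Suppose that (1) has a minimizer within a known distance of the starting point, that $g$ has degree at most $p$, and that $J$ bits of accuracy are wanted, as defined in Section 2. In exact real arithmetic, we prove the following.

- A deterministic method solves (1) in $p^{O(1)}n^{1/3}J\log n$ steps, and in $O(n^{1/5}J\log n)$ steps if $p=4$ (Theorem 4.1). A step evaluates the gradient and Hessian of a Gaussian average of $g$. It then either minimizes a convex quadratic plus $h$, or inverts two matrices.
- If $h=0$ and $p\ge 4$ is fixed, a randomized method solves (1) with probability at least $1-Je^{-n}$, at the cost of $O(J)$ linear changes of variables in $g$ (Theorem 5.1). This takes $O(n^{p+0.2}J)$ operations, for an input with $\Theta(n^p)$ coefficients.
- A deterministic method that reads at most $2n^2$ linear functionals of $g$ per step needs $\Omega(p^{-1/3}n^{(p-2)/(3p+1)})$ steps, already for $J=O(p\log(pn))$ (Theorem 6.1). Our first method is of this type. Within this class it is therefore optimal up to logarithmic factors when $p$ is of order $\log n$ and $J$ is of order $\log^2n$.

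The main new ingredient is Theorem 3.2. It computes a covariance matrix whose Gaussian average changes $g$ very little on a level set, and in whose norm that level set has radius $p^{O(1)}\sqrt n$. This matrix is related to the Lewis and $\ell$-positions of a normed space [19, 13] and to variational Gaussian approximation [24].

Several other ideas are borrowed. Gaussian smoothing was combined with A-HPE in [8], giving $\tilde O(n^{1/3}\varepsilon^{-2/3})$ parallel rounds for Lipschitz functions. The stability of Gaussian-averaged Hessians was used in [15]. Acceleration under Hessian stability is from [11], and our Newton estimates follow the quasi-self-concordant analyses of [5, 12]. Fixing the stepsizes in advance and amortizing the inner iterations is an idea of [17].

Section 2 collects notation and basic inequalities. Section 3 develops the rounding framework. Sections 4 and 5 give its second-order and random search implementations. Section 6 proves the lower bounds, and Section 7 discusses what remains open.

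## 2 Basic definitions and notation

Throughout, $n\ge2$, the integer $p\ge4$ is even, and

$$\theta:=\frac1{2p^2},\qquad K:=64p^8,\qquad R:=K^3\sqrt n .$$

Constants in $O(\cdot)$ are absolute unless $p$ is declared fixed. The letter $\gamma$ denotes a standard normal variable. For $\Sigma\succ0$ we write $\|u\|_{\Sigma^{-1}}^2:=\langle u,\Sigma^{-1}u\rangle$. We make the following assumptions on (1).

**A.1)** $g$ is a convex polynomial of degree at most $p$, and $h$ is proper, closed and convex.

**A.2)** A point $x_0\in\operatorname{dom}h$ and a number $D_0>0$ are given, and some minimizer $x_*$ of $f$ satisfies $\|x_0-x_*\|\le D_0$.

For $\Sigma\succeq0$ and $\xi\sim N(0,\Sigma)$, define

$$B_x(u):=g(x+u)-g(x)-\langle\nabla g(x),u\rangle,\qquad g_\Sigma(x):=\mathbf E\,g(x+\xi),$$

$$b(x,\Sigma):=g_\Sigma(x)-g(x)=\mathbf E\,B_x(\xi).$$

**A.3)** With $\Sigma_0:=(D_0^2/n)I$, a number $\Delta_0\ge\max\{f(x_0)-f_*,\,b(x_0,\Sigma_0)\}$ and a tolerance $\varepsilon\in(0,\Delta_0]$ are given.

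We seek an *$\varepsilon$-solution*, that is, a point $y$ with $f(y)-f_*\le\varepsilon$. The number of bits of accuracy is

$$J:=\lceil\log_2(4\Delta_0/\varepsilon)\rceil .$$

When $h=0$, a valid $\Delta_0$ can be computed, since $f(x_0)-f_*\le D_0\|\nabla g(x_0)\|$.

Our methods rely on two black-boxes.

**Averaging Black-Box:** given $x$ and $\Sigma\succ0$, it returns $\nabla g_\Sigma(x)$ and $\nabla^2g_\Sigma(x)$.

**Newton Black-Box:** given a strongly convex quadratic $q$, it returns the minimizer of $q+h$.

The second is an exact version of the black-box in [21]. It solves one linear system when $h=0$.

**Proposition 2.1.** *The following statements hold.*

*a) The function $g_\Sigma$ is a convex polynomial, and*

$$g_\Sigma=\sum_{j=0}^{p/2}\frac1{j!}\Big(\frac12\sum_{i,l}\Sigma_{il}\,\partial_i\partial_l\Big)^jg.\tag{2}$$

*The derivative of $g_\Sigma(x)$ with respect to $\Sigma$ in a symmetric direction $E$ is $\frac12\operatorname{tr}(E\,\nabla^2g_\Sigma(x))$.*

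*b) If $0\preceq\Sigma\preceq\Sigma'$, then $0\le b(x,\Sigma)\le b(x,\Sigma')$.*

*c) $b(x,\Sigma)\le\operatorname{tr}(\Sigma\,\nabla^2g_\Sigma(x))$.*

*d) If $\|u\|_{\Sigma^{-1}}\le1$, then $\xi\sim N(0,\Sigma)$ has the law of $\xi'+\gamma u$, with $\xi'$ a centered Gaussian vector independent of $\gamma$.*

*Proof.* Statement a) follows by taking expectations in Taylor's formula, and b) follows from Jensen's inequality. For c), convexity gives $B_x(\xi)\le\langle\nabla B_x(\xi),\xi\rangle$, and we integrate by parts. Statement d) holds because $\Sigma\succeq uu^T$. □

For fixed $p$, formula (2) implements the Averaging Black-Box in $O(n^p)$ operations. This is the same order as one evaluation of a dense polynomial.

The next inequalities do not involve the dimension.

**Lemma 2.2.** *For all $x,u,w\in\mathbb R^n$:*

*a) $B_{x+u}(-u)\le p^2B_x(u)$;*

*b) $B_x(tu)\le2B_x(u)$ for $0\le t\le1+\theta$, and $B_x(tu)\le(1+2p^2t)^pB_x(u)$ for all $t\ge0$;*

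*c) $\nabla^2g(x+w)[u,u]\le K\,(B_x(w)+B_x(u))$;*

*d) $B_{x+w}(tu)\le\frac12Kt^2\,(B_x(w)+B_x(u))$ for $0\le t\le K^{-1/2}$.*

*Proof.* The polynomial $q(t):=B_x(tu)$ satisfies $0\le q\le q(1)$ on $[0,1]$. Since $B_{x+u}(-u)=q'(1)-q(1)$, Lemma A.1 gives a). For $s\ge0$, the same lemma and Taylor's formula give

$$q(1+s)\le q(1)\Big(1+\frac12\sum_{j=1}^p\frac{(2p^2s)^j}{j!}\Big),$$

which implies b).

If $0\le t\le\theta/2$, then $1/(1-t)\le1+\theta$. Hence convexity and b) yield

$$0\le B_x(w+tu)\le(1-t)B_x\Big(\frac w{1-t}\Big)+tB_x(u)\le2\,(B_x(w)+B_x(u)).$$

Lemma A.1 with $\ell=\theta/2$ and $j=2$ shows that $\nabla^2g(x+w+tu)[u,u]\le K(B_x(w)+B_x(u))$ on this interval. Taking $t=0$ gives c). Integrating twice gives d), because $K^{-1/2}\le\theta/2$. □

Finally, let $\mathcal L(\Delta):=\{y:f(y)\le f_*+\Delta\}$. The inclusion $-\nabla g(x_*)\in\partial h(x_*)$ implies

$$B_{x_*}(y-x_*)\le f(y)-f_*\le\Delta,\qquad\forall y\in\mathcal L(\Delta).\tag{3}$$

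## 3 A Gaussian rounding framework

This section shows how to fit a Gaussian distribution to a level set, and how to maintain the fit as the level decreases.

**Definition 3.1.** *A matrix $S\succ0$ is a $\Delta$-rounding of $f$ if*

$$b(y,S)\le\frac\Delta8,\qquad\|y-x_*\|_{S^{-1}}\le R,\qquad\forall y\in\mathcal L(\Delta),\tag{4}$$

*and if, in the case $p=4$,*

$$0\le\nabla^4g[u,u,u,u]\le\frac\Delta n\|u\|_{S^{-1}}^4,\qquad\forall u\in\mathbb R^n.\tag{5}$$

The first inequality in (4) asks that $S$ be small, and the second that it be large. The following procedure meets both demands.

**Rounding Procedure**

0) Let $x\in\mathbb R^n$, $\Delta>0$, $\Sigma\succ0$ and $\kappa\ge1$ be given. For any $\Sigma\succ0$, write

$$\Phi(\Sigma):=\Big(\Sigma^{-1}+\frac{8n}\Delta\nabla^2g_\Sigma(x)\Big)^{-1}.$$

1) Repeat $\lceil2K\ln\kappa\rceil$ times:

$$\Sigma\leftarrow\Big(1-\frac1K\Big)\Sigma+\frac2K\,\Phi(\Sigma).\tag{6}$$

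2) Output $S:=K^{-3}\Phi(\Sigma)$.

**end**

For a given $\Delta$, define $\beta(\Sigma):=\sup\{\|y-x_*\|^2_{\Sigma^{-1}}:y\in\mathcal L(\Delta)\}$.

**Theorem 3.2.** *If the input satisfies*

$$x\in\mathcal L(\Delta),\qquad b(x,\Sigma)\le\Delta,\qquad\beta(\Sigma)\le\kappa n,\tag{7}$$

*then the output $S$ is a $\Delta$-rounding of $f$.*

The proof needs two lemmas. The first shows that the update preserves the bound on $b$.

**Lemma 3.3.** *If $b(x,\Sigma)\le\Delta$, then the same inequality holds after the update (6).*

*Proof.* Let $H:=\nabla^2g_\Sigma(x)$, $\Sigma_t:=(1-t)\Sigma+2t\Phi(\Sigma)$ and $\varphi(t):=b(x,\Sigma_t)$. By (2), $\varphi$ is a polynomial of degree at most $p/2$.

Since $(8n/\Delta)H\preceq\Phi(\Sigma)^{-1}$, we have $\operatorname{tr}(H\Phi(\Sigma))\le\Delta/8$. Parts a) and c) of Proposition 2.1 then give

$$\varphi'(0)=\operatorname{tr}(H\Phi(\Sigma))-\frac12\operatorname{tr}(H\Sigma)\le\frac\Delta8-\frac{\varphi(0)}2 .$$

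Since $\Phi(\Sigma)\preceq\Sigma$, we have $0\preceq\Sigma_t\preceq(1+\theta)\Sigma$ for $t\in[0,\theta]$. By Proposition 2.1(b) and Lemma 2.2(b), $0\le\varphi\le2\Delta$ on this interval. Lemma A.1 therefore gives $|\varphi''|\le16p^8\Delta=K\Delta/4$ there. At $t=1/K\le\theta$ we obtain

$$\varphi(t)\le\Big(1-\frac t2\Big)\Delta+\frac{t\Delta}8+\frac{Kt^2\Delta}8\le\Delta.\qquad\square$$

The second lemma transfers information from $x$ to the whole level set.

**Lemma 3.4.** *Let $x\in\mathcal L(\Delta)$ and $b(x,\Sigma)\le\Delta$. Then, for every $y\in\mathcal L(\Delta)$,*

$$\nabla^2g_\Sigma(x)[y-x_*,y-x_*]\le2K^2\Delta,\qquad b(y,K^{-3}\Sigma)\le\frac\Delta8 .$$

*Proof.* Let $u:=K^{-1/2}(y-x_*)$. Lemma 2.2(d) with base point $x_*$ and $w=x-x_*$, together with (3), gives $B_x(u)\le\Delta$. Averaging Lemma 2.2(c) over $w\sim N(0,\Sigma)$ then gives $\nabla^2g_\Sigma(x)[u,u]\le2K\Delta$. This is the first inequality.

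Averaging Lemma 2.2(d) over a Gaussian direction gives, for all $z,z'$ and $\Sigma'\succeq0$,

$$b(z',s\Sigma')\le\tfrac12Ks\,\big(B_z(z'-z)+b(z,\Sigma')\big),\qquad0\le s\le1/K.\tag{8}$$

By (3) and Lemma 2.2(a), $B_x(x_*-x)\le p^2\Delta$. Hence (8) gives

$$b(x_*,8K^{-2}\Sigma)\le4(p^2+1)\Delta/K\le\Delta.$$

A second use of (8), with $z=x_*$, $z'=y$, $\Sigma'=8K^{-2}\Sigma$ and $s=1/(8K)$, gives the second inequality. □

*Proof of Theorem 3.2.* By Lemma 3.3, $b(x,\Sigma)\le\Delta$ throughout the procedure. Let $\Sigma_+$ be the result of (6), and let $H=\nabla^2g_\Sigma(x)$. Operator convexity of the matrix inverse gives

$$\Sigma_+^{-1}\preceq\Big(1-\frac1K\Big)\Sigma^{-1}+\frac1{2K}\Phi(\Sigma)^{-1}=\Big(1-\frac1{2K}\Big)\Sigma^{-1}+\frac1{2K}\cdot\frac{8n}\Delta H .$$

By Lemma 3.4,

$$\beta(\Sigma_+)\le\Big(1-\frac1{2K}\Big)\beta(\Sigma)+\frac1{2K}\cdot16K^2n .$$

So $\beta(\Sigma)\le n+16K^2n$ at the end of step 1. For this final $\Sigma$, the same lemma gives $\beta(\Phi(\Sigma))\le n+32K^2n\le K^3n$, and hence $\beta(S)\le R^2$. Since $S\preceq K^{-3}\Sigma$, Lemma 3.4 also gives $b(y,S)\le\Delta/8$ on $\mathcal L(\Delta)$. This proves (4).

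Now let $p=4$ and $\|u\|_{S^{-1}}\le1$. The definition of $S$ implies $\|u\|_{\Sigma^{-1}}\le1$ and $H[u,u]\le\Delta/(8n)$. By Proposition 2.1(d),

$$H[u,u]=\mathbf E\,\nabla^2g(x+\xi'+\gamma u)[u,u]=\mathbf E\,\nabla^2g(x+\xi')[u,u]+\tfrac12\nabla^4g[u,u,u,u].$$

Both terms on the right are nonnegative by convexity, and (5) follows. □

**Gaussian Rounding (GR) Framework**

0) Replace $g$ by $g+\frac{\varepsilon}{2D_0^2}\|\cdot-x_0\|^2$, and let $f$, $f_*$, $x_*$, $b$ and $\mathcal L$ refer to the modified problem. Set $x=x_0$, $\Sigma=\Sigma_0$, $\Delta=2\Delta_0$ and $\kappa=4\Delta_0/\varepsilon$.

1) Obtain $S$ from the Rounding Procedure with input $(x,\Delta,\Sigma,\kappa)$.

2) Using $x$ and $S$, find a point $x_+\in\mathcal L(\Delta/2)$.

3) Set $(x,\Delta,\Sigma,\kappa)\leftarrow(x_+,\Delta/2,S,K^6)$. If $\Delta\le\varepsilon/2$, output $x$. Otherwise go to step 1.

**end**

Three comments are in order. First, the term added in step 0 serves only to make the level sets bounded. Second, the Rounding Procedure never uses $h$. Third, step 2 is deliberately left open, and Sections 4 and 5 carry it out in different ways.

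**Theorem 3.5.** *Under A.1–A.3, the GR Framework stops after $J$ passes with an $\varepsilon$-solution of the original problem. In each pass, $x\in\mathcal L(\Delta)$ and $S$ is a $\Delta$-rounding. All executions of step 1 together use $O(KJ)$ calls to the Averaging Black-Box and $O(KJ)$ matrix inversions.*

*Proof.* Step 0 does not increase the gap at $x_0$, and it increases $b(x_0,\Sigma_0)$ by $\varepsilon/2$. Strong convexity gives $\|y-x_*\|^2\le4D_0^2\Delta_0/\varepsilon$ on $\mathcal L(2\Delta_0)$. Thus (7) holds in the first pass.

If (7) holds in one pass, Theorem 3.2 gives (4), which implies (7) in the next. The output has gap at most $\varepsilon/2$ for the modified problem. The added term is nonnegative, and it is at most $\varepsilon/2$ at the minimizer in A.2. Hence the output is an $\varepsilon$-solution.

The first rounding takes $O(KJ)$ updates. Each later one takes $O(K\log K)$ updates if $\kappa=K^6$ is used as written, so the count $O(KJ)$ in the statement holds for fixed $p$. For general $p$ it must be read as $O(KJ\log K)=p^{O(1)}J$, which is the form used below. □

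## 4 Application I: Second-order methods

Here we implement step 2 by A-HPE iterations on $g_S+h$. A *step* means one call to the Averaging Black-Box, followed by one call to the Newton Black-Box or by two matrix inversions.

**Theorem 4.1.** *Under A.1–A.3, a deterministic implementation of the GR Framework finds an $\varepsilon$-solution in at most*

$$p^{O(1)}\,n^{1/3}\,J\log n$$

*steps. If $p=4$, then $O(n^{1/5}J\log n)$ steps suffice.*

Fix $x\in\mathcal L(\Delta)$ and a $\Delta$-rounding $S$. Both black-boxes are compatible with linear changes of variables, so we may describe the method in coordinates where $S=I$. Let $\phi:=g_S$ and $F:=\phi+h$. Then

$$f\le F\ \text{ on }\mathbb R^n,\qquad F\le f+\Delta/8\ \text{ on }\mathcal L(\Delta).\tag{9}$$

Define

$$N:=\begin{cases}\lceil(288R^4/n)^{1/5}\rceil,&p=4,\\ \lceil(32pR^2)^{1/3}\rceil,&p>4,\end{cases}\qquad\lambda:=\frac{36R^2}{\Delta N^2},\qquad M:=\frac{N^{3/2}}{4R}.\tag{10}$$

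### 4.1 Preliminary results

**Lemma 4.2.** *For all $y,u,w\in\mathbb R^n$ and $0<\mu\le\lambda$,*

$$|\nabla^3\phi(y)[w,u,u]|\le M\|w\|\Big(\nabla^2\phi(y)[u,u]+\frac{\|u\|^2}\mu\Big).\tag{11}$$

*Proof.* We may assume $\|w\|=1$. First let $p>4$. Write $\xi=\xi'+\gamma w$ as in Proposition 2.1(d), and set $P(t):=\mathbf E\,\nabla^2g(y+\xi'+tw)[u,u]$. This is a nonnegative polynomial of degree at most $p-2$, and

$$\nabla^2\phi(y)[u,u]=\mathbf EP(\gamma),\qquad\nabla^3\phi(y)[w,u,u]=\mathbf EP'(\gamma)=\mathbf E\,\gamma P(\gamma).$$

Gauss–Hermite quadrature with $p/2$ nodes has positive weights and is exact up to degree $p-1$. Its nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{p/2-1}$. They are therefore at most $\sqrt{2p}$ in absolute value. Thus $|\mathbf E\,\gamma P(\gamma)|\le\sqrt{2p}\,\mathbf EP(\gamma)$, and $\sqrt{2p}\le M$ by (10).

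Now let $p=4$, so that $\nabla^4\phi=\nabla^4g$. By (5) and Lemma A.2, $|\nabla^4\phi[w,w,u,u]|\le(\Delta/n)\|u\|^2$. The quadratic $t\mapsto\nabla^2\phi(y+tw)[u,u]$ is nonnegative, so its discriminant is nonpositive. Hence

$$|\nabla^3\phi(y)[w,u,u]|\le\Big(\frac{2\Delta}n\nabla^2\phi(y)[u,u]\Big)^{1/2}\|u\|\le\Big(\frac{\lambda\Delta}{2n}\Big)^{1/2}\Big(\nabla^2\phi(y)[u,u]+\frac{\|u\|^2}\lambda\Big).$$

Finally, $\lambda\Delta/(2n)\le M^2$ by (10). □

The following crude bound will appear only inside a logarithm.

**Lemma 4.3.** *If $\|y-x_*\|\le85R$, then $\|\nabla^2\phi(y)\|\le(pn)^{O(p)}\Delta$.*

*Proof.* For a unit vector $u$,

$$\Pr(\gamma\ge1)\,B_{x_*}(u)\le b(x_*,uu^T)\le b(x_*,I)\le\Delta/8,$$

so $B_{x_*}(u)\le\Delta$. Parts b) and c) of Lemma 2.2 give $\|\nabla^2g(x_*+w)\|\le2K\Delta(1+2p^2\|w\|)^p$. Take $w=y-x_*+\xi$ with $\xi\sim N(0,I)$, and use $\mathbf E\|\xi\|^p\le(n+p)^{p/2}$. □

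### 4.2 Solving the proximal subproblem

Fix a center $z$. Let $\operatorname{prox}_\mu(z)$ be the minimizer of $F+\|\cdot-z\|^2/(2\mu)$. For $v\in\partial F(y)$, define the residual

$$\rho_\mu(y,v):=\|\mu v+y-z\|.$$

We use two standard facts. One is that $\|y-\operatorname{prox}_\mu(z)\|\le\rho_\mu(y,v)$. The other is that $\|\operatorname{prox}_\mu(z)-z\|$ is nondecreasing in $\mu$.

For any $y$, the Newton step $\mathcal N_\mu(y)=(y_+,v_+)$ is defined by

$$y_+:=\arg\min_{y'}\Big\{\langle\nabla\phi(y),y'\rangle+\tfrac12\nabla^2\phi(y)[y'-y,y'-y]+h(y')+\frac{\|y'-z\|^2}{2\mu}\Big\},$$

$$\delta:=\nabla\phi(y_+)-\nabla\phi(y)-\nabla^2\phi(y)(y_+-y),\qquad v_+:=\delta+\frac{z-y_+}\mu .$$

Then $v_+\in\partial F(y_+)$ and $\rho_\mu(y_+,v_+)=\mu\|\delta\|$.

**Lemma 4.4.** *Let $0<\mu\le\lambda$, $v\in\partial F(y)$ and $\rho:=\rho_\mu(y,v)\le1/M$. Then $\rho_\mu(\mathcal N_\mu(y))\le M\rho^2$.*

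*Proof.* Let $s:=y_+-y$ and $q(t):=\nabla^2\phi(y+ts)[s,s]+\|s\|^2/\mu$. Monotonicity of $\partial h$ gives

$$q(0)\le-\Big\langle v+\frac{y-z}\mu,\,s\Big\rangle\le\frac{\rho\|s\|}\mu .$$

Hence $\|s\|\le\rho$ and $q(0)\le\rho^2/\mu$. By (11), $q'\le M\|s\|q\le q$, so $q(t)\le e^tq(0)$. For a unit vector $w$, (11) now gives

$$\langle\delta,w\rangle=\int_0^1(1-t)\nabla^3\phi(y+ts)[w,s,s]\,dt\le Mq(0)\int_0^1(1-t)e^t\,dt\le\frac{M\rho^2}\mu.\qquad\square$$

**Newton Path Procedure** (input: $z$)

1) For $\mu=\lambda,\lambda/2,\lambda/4,\dots$, compute $(y,v)=\mathcal N_\mu(z)$, until $\rho_\mu(y,v)\le1/(4M)$.

2) If $\mu=\lambda$, output $(y,v)$.

3) Set $\alpha=1/(1+4M\|y-z\|)$, $\mu\leftarrow\min\{\lambda,(1+\alpha)\mu\}$ and $(y,v)\leftarrow\mathcal N_\mu(y)$. Go to step 2.

**end**

**Lemma 4.5.** *Let $r:=\|\operatorname{prox}_\lambda(z)-z\|$, and let $L$ bound $\|\nabla^2\phi\|$ on the ball of radius $2r$ about $z$. The procedure outputs $(y,v)$ with $v\in\partial F(y)$ and $\rho_\lambda(y,v)\le1/(4M)$. The number of Newton steps is*

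$$O\big((1+Mr)\log(2+\lambda L(1+Mr))\big).$$

*Proof.* In step 1, suppose that $\mu L(1+8Mr)\le1$. The linearization of $\nabla\phi$ at $z$ has error at most $Lr$ at the point $\operatorname{prox}_\mu(z)$. By nonexpansiveness of the resolvent of the linearized problem, $\|y-\operatorname{prox}_\mu(z)\|\le\mu Lr\le r$. Thus $\|y-z\|\le2r$ and $\rho_\mu(y,v)\le2\mu Lr\le1/(4M)$. So step 1 ends with

$$\lambda/\mu\le\max\{1,\,2\lambda L(1+8Mr)\}.\tag{12}$$

In step 3, $\mu$ is multiplied by $1+\alpha'$ with $0\le\alpha'\le\alpha$. The residual vector becomes $(1+\alpha')(\mu v+y-z)-\alpha'(y-z)$. Its norm is at most

$$\frac{1+\alpha(1+4M\|y-z\|)}{4M}=\frac1{2M}.$$

By Lemma 4.4, the Newton step restores the bound $1/(4M)$. It follows that $\|y-z\|\le r+1/(4M)$ at every visit to step 2, and so $\alpha\ge1/(2+4Mr)$. Together with (12), this gives the count. □

### 4.3 The accelerated iteration

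The outer loop is the A-HPE iteration of [21], with a constant stepsize, a positive initial weight and an absolute tolerance.

**Algorithm I**

0) Set $c_0=y_0=x$ and $A_0=R^2/\Delta$.

1) For $k=0,\dots,N-1$, let $a_{k+1}>0$ solve $a_{k+1}^2=\lambda(A_k+a_{k+1})$, and set

$$A_{k+1}=A_k+a_{k+1},\qquad z_k=\frac{A_ky_k+a_{k+1}c_k}{A_{k+1}}.$$

Obtain $(y_{k+1},v_{k+1})$ from the Newton Path Procedure with input $z_k$, and set $c_{k+1}=c_k-a_{k+1}v_{k+1}$.

2) Output $y_N$.

**end**

**Proposition 4.6.** *Algorithm I outputs a point of $\mathcal L(\Delta/2)$ and takes $O(Np\log(pn))$ Newton steps.*

*Proof.* Since $a_{k+1}=\sqrt{\lambda A_{k+1}}$, each increment $\sqrt{A_{k+1}}-\sqrt{A_k}$ lies in $[\sqrt\lambda/2,\sqrt\lambda]$. As $N\sqrt\lambda=6\sqrt{A_0}$, we get $16A_0\le A_N\le49A_0$.

Let $E_k:=A_k(F(y_k)-F(x_*))+\frac12\|c_k-x_*\|^2$. We repeat the basic estimate of [21, Section 3]. Apply the subgradient inequality for $v_{k+1}$ at $y_k$ and at $x_*$, with weights $A_k$ and $a_{k+1}$, and expand $\|c_{k+1}-x_*\|^2$. This gives

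$$\begin{aligned}E_k-E_{k+1}&\ge A_{k+1}\langle v_{k+1},z_k-y_{k+1}\rangle-\frac{a_{k+1}^2}2\|v_{k+1}\|^2\\&=\frac{A_{k+1}}{2\lambda}\Big(\|y_{k+1}-z_k\|^2-\|\lambda v_{k+1}+y_{k+1}-z_k\|^2\Big).\end{aligned}$$

The last norm is at most $1/(4M)=R/N^{3/2}$. Moreover $N^2/72\le A_k/(2\lambda)\le49N^2/72$, and $E_0\le(\frac98+\frac12)R^2$ by (4) and (9). Summation yields

$$E_k+\frac{N^2}{72}\sum_{j<k}\|y_{j+1}-z_j\|^2\le\Big(\frac98+\frac12+\frac{49}{72}\Big)R^2\le\frac52R^2,\qquad k\le N.\tag{13}$$

By (9), $F(y_k)-F(x_*)\ge f(y_k)-f_*-\Delta/8$. Therefore

$$f(y_N)-f_*\le\frac{5\Delta}{32}+\frac\Delta8<\frac\Delta2 .$$

The same inequality gives $A_k(F(y_k)-F(x_*))\ge-49R^2/8$. Hence (13) and the Cauchy–Schwarz inequality imply

$$\|c_k-x_*\|\le5R,\qquad\sum_{k<N}\|y_{k+1}-z_k\|\le\frac{26R}{\sqrt N}.$$

Since $z_k$ is a convex combination of $y_k$ and $c_k$, induction gives $\|z_k-x_*\|\le31R$.

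The numbers $r_k:=\|\operatorname{prox}_\lambda(z_k)-z_k\|$ satisfy $r_k\le\|y_{k+1}-z_k\|+R/N^{3/2}$. Thus $\sum_kr_k\le27R/\sqrt N$, and so $\sum_kMr_k\le7N$. Every ball in Lemma 4.5 lies within distance $85R$ of $x_*$. By Lemma 4.3, the logarithm in Lemma 4.5 is $O(p\log(pn))$. Summing over $k$ completes the proof. □

*Proof of Theorem 4.1.* Use Algorithm I for step 2 of the GR Framework, and combine Theorem 3.5 with Proposition 4.6. The roundings take $p^{O(1)}J$ steps in total. By (10), $N=p^{O(1)}n^{1/3}$ in general, and $N=O(n^{1/5})$ when $p=4$. □

## 5 Application II: Random search

In this section $h=0$ and we count arithmetic operations. A square root or a standard normal sample counts as one operation. Let $\mathsf M_p(n)\ge n^p$ be the cost of multiplying an $n\times n$ matrix by an $n\times n^{p-1}$ matrix, and let $\omega$ be the exponent of square matrix multiplication.

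**Theorem 5.1.** *Assume A.1–A.3 and $h=0$. A randomized implementation of the GR Framework finds an $\varepsilon$-solution with probability at least $1-Je^{-n}$. Its cost is as follows.*

*a) If $p$ is fixed and $g$ is given by its coefficients, it uses $O(\mathsf M_p(n)J)$ operations.*

*b) If $g(x)=\sum_{i=1}^m\pi_i(\langle a_i,x\rangle)$, with $m\ge n$ and given convex univariate polynomials $\pi_i$ of degree at most $p$, it uses $p^{O(1)}m\,n^{\omega-1+o(1)}J$ operations.*

By [18], $\mathsf M_4(n)=O(n^{4.2})$, and hence $\mathsf M_p(n)=O(n^{p+0.2})$ for all $p\ge4$. The excess of the exponent over $p$ tends to zero as $p$ grows [20]. If $\omega=2$, the cost per bit in a) is almost linear in the number of coefficients.

The method is an elementary random search in a variable metric (compare [26]). A rounding makes $p^{O(1)}n$ trials enough, and their directions can be drawn in advance.

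**Algorithm II**

0) Given $x\in\mathcal L(\Delta)$ and a $\Delta$-rounding $S$, set $y=x$, $t=1/(4KR)$ and $T=192KR^2$.

1) Repeat $T$ times: draw $\xi\sim N(0,S)$, and set $y\leftarrow y+t\xi$ if $g(y+t\xi)<g(y)$.

2) Output $y$.

**end**

**Proposition 5.2.** *The output of Algorithm II lies in $\mathcal L(\Delta/2)$ with probability at least $1-e^{-n}$.*

*Proof.* All iterates lie in $\mathcal L(\Delta)$. Suppose that $y\notin\mathcal L(\Delta/2)$. Then $\langle\nabla g(y),y-x_*\rangle\ge\Delta/2$. By (4), the normal variable $\langle\nabla g(y),\xi\rangle$ has standard deviation at least $\Delta/(2R)$. It is therefore at most $-\Delta/(4R)$ with probability at least $0.3$.

Also, $\Pr(B_y(\xi)>\Delta)\le1/8$ by (4). So with probability at least $1/6$, Lemma 2.2(d) with $w=0$ gives

$$g(y+t\xi)-g(y)\le-\frac{t\Delta}{4R}+\frac{Kt^2\Delta}2=-\frac\Delta{32KR^2}.$$

Call a trial good if it starts in $\mathcal L(\Delta/2)$ or achieves this decrease. Given the past, each trial is good with probability at least $1/6$. Any $16KR^2=T/12$ good trials suffice. By the Chernoff bound, the failure probability is at most $e^{-T/48}\le e^{-n}$. □

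*Proof of Theorem 5.1.* Correctness follows from Theorem 3.5, Proposition 5.2 and a union bound. For the cost, split the trials of one pass into $192K^7$ batches of $n$. Let the columns of $U$ be the vectors $t\xi$ of one batch. They are generated from a Cholesky factor of $S$.

a) At the start of a batch, compute the coefficients of $q(s):=g(y+Us)$. The translation costs $O(n^p)$. The substitution multiplies each coefficient tensor by $U$ along each of its at most $p$ modes, at cost $O(\mathsf M_p(n))$.

The $i$-th trial compares $q(e_i)$ with $q(0)$, where $e_i$ is the $i$-th coordinate vector. It then substitutes $s_i=1$ or $s_i=0$ into $q$. This touches only the $O(n^{p-1})$ monomials that contain $s_i$, so the $n$ trials cost $O(n^p)$. Each rounding update costs $O(n^p)$ as well.

b) Let $A$ have rows $a_i^T$. The term added in step 0 of the framework contributes $n$ more rows. Once $AU$ is known, a trial costs $O(pm)$.

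The averaged Hessian is $A^TWA$, where $W$ is diagonal with entries

$$W_{ii}=\mathbf E\,\pi_i''\big(\langle a_i,x\rangle+\gamma\langle a_i,\Sigma a_i\rangle^{1/2}\big).$$

So each batch and each rounding update needs $p^{O(1)}mn$ scalar operations, and $O(m/n)$ products, inversions or factorizations of $n\times n$ matrices. Each of the latter costs $n^{\omega+o(1)}$ [10]. □

## 6 Lower bounds

A *$(k,d)$-method* accesses $g$ in $k$ rounds. In each round it chooses $d$ linear functionals on the space of polynomials of degree at most $p$, and receives their values at $g$. It then outputs a point. All its choices are deterministic, measurable functions of the earlier answers, and its computations are otherwise unrestricted. The method of Theorem 4.1 is of this type, with $d=2n^2$.

Throughout this section the data are

$$h=0,\quad x_0=0,\quad D_0=\sqrt n,\quad\Delta_0=(pn)^{p+1},\quad\varepsilon=n^{-p},\tag{14}$$

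so that $J=O(p\log(pn))$. Since $\mathbf E\|\xi\|^p\le(n+p)^{p/2}$ for $\xi\sim N(0,I)$, assumption A.3 holds whenever

$$0\le g(x)\le n(1+2\|x\|)^p,\qquad\forall x\in\mathbb R^n.\tag{15}$$

**Theorem 6.1.** *Let $k,d\ge1$ satisfy*

$$k+1\le\frac1{5p^{1/3}}\Big(\frac{n^p}d\Big)^{1/(3p+1)}.\tag{16}$$

*Then every $(k,d)$-method fails to output an $\varepsilon$-solution for some $g$ satisfying A.1–A.3 with the data (14).*

*Proof.* We modify the chain function of [4, 22], correcting each link so that the earlier measurements do not detect it. Let $m:=k+1$ and $\tau:=\frac14m^{1-p}(4m)^{-p/2}$. Draw $u_1,\dots,u_m$ independently from $N(0,I/n)$, and put $a_i:=u_i-u_{i+1}$.

*Construction.* Set

$$q_0(x):=(1-\langle u_1,x\rangle)^p+\tau\|x\|^p.$$

In round $i$, answer the queries according to $q_0+\dots+q_{i-1}$. Let $V_i$ be the span of the functionals chosen in rounds $1,\dots,i$. Let $W_i$ be the form that Lemma A.3 associates with $V_i$ and $a_i$, and set

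$$q_i(x):=\langle a_i,x\rangle^p-W_i(x).$$

Every functional in $V_i$ vanishes on $q_i$. Hence all the answers are correct for $g:=q_0+\dots+q_k$.

The answers in round $i$ depend only on $u_1,\dots,u_i$. Thus $V_i$ depends only on $u_1,\dots,u_{i-1}$ and is independent of $a_i$. Likewise, the output $\hat x$ is independent of $u_m$.

*Choice of a realization.* Let $W:=\sum_iW_i$ and $U:=[u_1,\dots,u_m]$. By Lemma A.3, with probability at least $7/8$,

$$\max_{\|x\|=1}|W(x)|\le8k\sqrt{kd}\,(2p/n)^{p/2}\le\tau/p.\tag{17}$$

The last inequality holds because (16) implies $1024p^2(8p)^pm^{3p+1}d\le n^p$.

We also have $\mathbf E\|U^TU-I\|_F^2=m(m+1)/n$, and $n\ge125m^3$ by (16). So $\|U^TU-I\|\le3/4$ with probability at least $7/8$. Finally, $\langle u_m,\hat x\rangle\le0$ with probability at least $1/2$. Fix a realization in which all three events occur.

*Verification.* By (17) and Lemma A.2, $\|\nabla^2W(x)\|\le(p-1)\tau\|x\|^{p-2}$. The Hessian of $\tau\|x\|^p$ is at least $p\tau\|x\|^{p-2}I$. Hence $\tau\|x\|^p-W(x)$ is convex, and it lies between $\frac12\tau\|x\|^p$ and $2\tau\|x\|^p$. It follows that $g$ is convex and coercive. Since $\|u_1\|\le2$ and $\|a_i\|\le2$, it satisfies (15).

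There is a point $\bar x$ with $\|\bar x\|^2\le4m$ and $\langle u_i,\bar x\rangle=1$ for all $i$. Therefore

$$\tfrac12\tau\|x_*\|^p\le f_*\le g(\bar x)\le2\tau(4m)^{p/2}=\tfrac12m^{1-p}.$$

In particular $\|x_*\|^2\le8m\le n$, so A.2 holds.

The $m$ numbers $1-\langle u_1,\hat x\rangle$ and $\langle a_i,\hat x\rangle$, $i\le k$, add up to $1-\langle u_m,\hat x\rangle\ge1$. By Jensen's inequality, $g(\hat x)\ge m^{1-p}$. Thus $g(\hat x)-f_*\ge\frac12m^{1-p}>\varepsilon$. □

For $d=2n^2$, the exponent of $n$ in (16) is $(p-2)/(3p+1)$, which tends to $1/3$ as $p$ grows. For $p=2\lceil\ln n\rceil$ and the data (14), Theorems 4.1 and 6.1 place the optimal number of rounds between $\Omega((n/\log n)^{1/3})$ and $n^{1/3}\log^{O(1)}n$.

The next result is the standard argument of [4, 22]. We include it to show that Theorem 4.1 fails without averaging.

**Proposition 6.2.** *Let $p=4$ and $2k+2\le n$. A deterministic method that evaluates $g$, $\nabla g$ and $\nabla^2g$ at only $k$ points fails to output an $\varepsilon$-solution for some $g$ satisfying A.1–A.3 with the data (14).*

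*Proof.* Let $z_1,\dots,z_k$ be the query points and $z_{k+1}$ the output. When $z_i$ is announced, choose a unit vector $u_i$ orthogonal to $z_1,\dots,z_i$ and $u_1,\dots,u_{i-1}$. Let

$$g(x):=(1-\langle u_1,x\rangle)^4+\sum_{i=1}^k\langle u_i-u_{i+1},x\rangle^4.$$

The answer at $z_i$ depends only on $u_1,\dots,u_i$, so the construction is consistent. The bound (15) holds, and $g$ vanishes at $\sum_iu_i$. Since $\langle u_{k+1},z_{k+1}\rangle=0$, we have $g(z_{k+1})\ge(k+1)^{-3}>\varepsilon$. □

On these same instances, the method of Theorem 4.1 takes $O(n^{1/5}\log^2n)$ steps.

## 7 Concluding remarks

We close with the limits of these results. First, the best exponent for a fixed degree remains open. In the model of Section 6 with $d=2n^2$, it lies between $(p-2)/(3p+1)$ and $1/3$, and it is at most $1/5$ for quartics. Our quartic bound has the same exponent as the bound of [14] for $\ell_4$-regression. For $\ell_p$-regression with fixed $p\ge6$, the method of [14] uses fewer linear systems than ours.

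Second, Theorem 6.1 concerns the information available to a deterministic method. It says nothing about randomized methods, or about methods that read all the coefficients at once.

Third, the constants and the powers of $p$ are very large, mainly because Markov's inequality is applied several times. We make no claim about practical performance or bit complexity.

## A Auxiliary technical results

The first lemma follows by applying A. A. Markov's inequality [7, Section 5.1] repeatedly to $q-c/2$. The second is Banach's theorem [6].

**Lemma A.1.** *If a real polynomial $q$ of degree at most $p$ satisfies $0\le q\le c$ on $[0,\ell]$, then $|q^{(j)}|\le\frac c2(2p^2/\ell)^j$ on $[0,\ell]$ for every $j\ge1$.*

**Lemma A.2.** *If $Q$ is a symmetric $j$-linear form on a Euclidean space, then $|Q[w_1,\dots,w_j]|\le\max_{\|w\|=1}|Q[w,\dots,w]|$ for all unit vectors $w_1,\dots,w_j$.*

**Lemma A.3.** *Let $\nu=N(0,2I/n)$, and let $V$ be a space of linear functionals on the polynomials of degree at most $p$. To each $a\in\mathbb R^n$ one can associate a form $W_a$ of degree $p$ such that $\ell(W_a)=\ell(\langle a,\cdot\rangle^p)$ for all $\ell\in V$, and*

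$$\int\max_{\|x\|=1}|W_a(x)|\,d\nu(a)\le\sqrt{\dim V}\,(2p/n)^{p/2}.$$

*Proof.* For $\ell\in V$, the function $\psi_\ell(a):=\ell(\langle a,\cdot\rangle^p)$ is a polynomial in $a$. Let $\psi_1,\dots,\psi_s$ be an $L^2(\nu)$-orthonormal basis of the space of these polynomials, so that $s\le\dim V$. Define

$$W_a(x):=\sum_{j=1}^s\psi_j(a)\int\psi_j(c)\,\langle c,x\rangle^p\,d\nu(c).$$

Then $\ell(W_a)=\sum_j\psi_j(a)\langle\psi_j,\psi_\ell\rangle_{L^2(\nu)}=\psi_\ell(a)$.

For $\|x\|=1$, the Cauchy–Schwarz and Bessel inequalities give

$$W_a(x)^2\le\sum_j\psi_j(a)^2\int\langle c,x\rangle^{2p}\,d\nu(c)\le(2p/n)^p\sum_j\psi_j(a)^2,$$

where we used $(2p-1)!!\le p^p$. The last sum has mean $s$ under $\nu$, and the result follows. □
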